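# Node Clustering Is NP-Complete with Four Hub Pairs and Eighteen Edge-Disjoint Paths per Pair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the feasibility problem that remains when traffic and compatibility are removed from the node clustering model of Park, Lee, Park and Lee. An undirected network and $q$ pairs of hubs are given. We must choose node-disjoint clusters so that each pair is joined by $\lambda$ edge-disjoint paths inside its own cluster. For fixed $q$ and $\lambda$, the Robertson–Seymour algorithm solves the versions in which all paths are internally node-disjoint, or all are merely edge-disjoint. We prove that the clustering version, which mixes the two conditions, is NP-complete for every fixed $q\ge4$ and $\lambda\ge18$. We also construct feasible instances with $q=4$ and $\lambda=18$ in which every node of an arbitrarily large planar grid is indispensable. On planar networks the problem is polynomially solvable for all fixed $q$ and $\lambda$. The case $\lambda=2$ on general networks remains open.

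**Key Words:** Network Design, Clustering, Disjoint Paths, Computational Complexity

## 1. Introduction

In a survivable two-level telecommunication network, a local network is often attached to the backbone at two hubs, and it must keep working when links fail. Park et al. (2000) gave an integer programming model for dividing a physical network into such local networks, called clusters. In their model the planner may prescribe the hub pairs. Conduit junctions, called transit nodes, need not be used, but each may belong to only one cluster. Survivability inside a cluster is expressed by edge connectivity, with node connectivity mentioned as an alternative.

These features lead to an unusual routing problem. Two paths of one cluster may share nodes but not edges, whereas paths of different clusters may share nothing. The number of clusters is small, between two and eight in the test problems of Park et al. We therefore ask the following question. *If the number $q$ of hub pairs and the number $\lambda$ of paths per pair are fixed, can one decide in polynomial time whether the clusters exist?*

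The literature suggests that one can. Robertson and Seymour (1995) showed that any fixed number of node-disjoint paths, or of edge-disjoint paths, can be found in polynomial time. Their method has been extended to subdivisions and immersions (Grohe et al. 2011) and to group-labelled graphs (Huynh 2026). It rests on the irrelevant vertex theorem, by which a node deep inside a large planar part of the network can be deleted without changing the answer (Robertson and Seymour 2012). Cavallaro et al. (2026) give quantitative bounds. Thilikos and Wiederrecht (2026) study the limits of the method when the paths must also cover prescribed nodes.

The classical hardness results for two terminal pairs use features that are absent here. They require directed edges (Fortune et al. 1980), induced paths (Bienstock 1991), or an unbounded number of paths per pair (Even et al. 1976). The closest work we know is that of Schrijver (2015), in which only specified pairs of paths must be node-disjoint and the other pairs are unconstrained. He gives a polynomial algorithm for a fixed number of paths on a fixed surface.

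We show that the answer to the question is negative unless P = NP. The problem is NP-complete for $q=4$ and $\lambda=18$, and the irrelevant vertex theorem fails for it. In our construction each cluster has two lanes of parallel edges, one above and one below a planar region. The lane widths vary so that paths must repeatedly leave the lanes and cross the region. The order of these crossings encodes a truth assignment. To analyze them we label edges by elements of a free group, a device that Schrijver (1994) used to obtain algorithms.

Section 2 defines the problem. Section 3 constructs and analyzes the networks, and Section 4 gives the reduction. Section 5 states the complexity results, including a polynomial algorithm for planar networks when $q$ and $\lambda$ are fixed. Open cases are discussed in Section 6.

## 2. Formulation

For fixed positive integers $q$ and $\lambda$, we define the *hub feasibility problem* as follows.

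**HFP$(q,\lambda)$.** Given an undirected graph $G$ and distinct hubs $s_1,t_1,\dots,s_q,t_q$, decide whether there are disjoint node sets $V_1,\dots,V_q$ such that each induced subgraph $G[V_c]$ contains $\lambda$ edge-disjoint $s_c$–$t_c$ paths.

For $\lambda=2$, this is a special case of the feasibility question for the cluster selection problem of Park et al. The hubs are the only cluster nodes, the $q$ hub pairs are prescribed, and all nodes are compatible. For general $\lambda$, the constant 2 in their cut constraint (3.1) is replaced by $\lambda$. As in their algorithm, no connectivity is demanded of transit nodes. Each cluster alone is a maximum flow problem, so any difficulty comes from the competition for transit nodes.

We allow parallel edges, since subdividing an edge does not change the answer. The paths of cluster $c$ are directed from $s_c$ to $t_c$ and regarded as a flow.

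Our reduction passes through an auxiliary problem. A *plan* consists of blocks $1,\dots,n$, each of type I or II. Every block has four *corners*: upper left, upper right, lower left and lower right. Some corners are declared *closed*. The plan also lists *conflicts*. A conflict $(j,j')$ with $j<j'$ joins a right corner of block $j$ to the left corner of block $j'$ on the same side, upper or lower. Conflicts on the same side must not cross, that is, $(j,j')$ and $(k,k')$ never satisfy $j<k<j'<k'$.

Each block is to receive one of three words, which *claims* the corners shown in Table 1. A choice of words is *valid* if no closed corner is claimed and no conflict has both corners claimed.

**Table 1. Corners Claimed by Each Word**

| Word | Type I | Type II |
|---|---|---|
| $BAA$ | upper left | lower left |
| $ABA$ | lower left, upper right | upper left, lower right |
| $AAB$ | lower right | upper right |

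## 3. Analysis of the Hub Feasibility Problem

We turn a plan into an instance of HFP$(4,18)$ that is feasible exactly when the plan has a valid choice.

### 3.1. Construction of the Network

**Lanes.** There are $M=14n$ *positions*, divided consecutively among the blocks and numbered 1 to 14 within each block. Table 2 assigns vectors $a(i),b(i)\in\mathbb Z^4$ to every position $i$. We also put $a(0)=b(0)=(4,11,14,17)$. Inequalities between vectors are coordinatewise.

For each $c\in\{1,2,3,4\}$ there is an upper lane $c$ and a lower lane $c$. Each is a sequence of nodes numbered $0,\dots,M+1$. Node $0$ is $s_c$, node $M+1$ is $t_c$, and the other nodes belong to that lane alone. The space between nodes $i$ and $i+1$ is *gap* $i$. In this gap, upper lane $c$ has $a_c(i)$ parallel edges and lower lane $c$ has $18-b_c(i)$. Every hub thus has degree 18.

**Table 2. One Block of the Network**

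| Position | Lane of the rung | $a$ | $b$ |
|---|---|---|---|
| 1 | 2 | (4, 10, 14, 17) | $a$ |
| 2–5 | by pattern | (6, 10, 14, 17) | (4, 9, 14, 17) |
| 6 | by pattern | (6, 9, 14, 17) | $a$ |
| 7 | 3 | (6, 9, 13, 17) | $a$ |
| 8 | 2 | (6, 10, 13, 17) | $a$ |
| 9 | 2 | (6, 11, 13, 17) | $a$ |
| 10 | 4 | (6, 11, 13, 16) | $a$ |
| 11 | 3 | (6, 11, 14, 16) | $a$ |
| 12 | 1 | (5, 11, 14, 16) | $a$ |
| 13 | 1 | (4, 11, 14, 16) | $a$ |
| 14 | 4 | (4, 11, 14, 17) | $a$ |

**Rungs.** Each position $i$ has one upper and one lower *rung*. A rung is an edge from node $i$ of the lane named in Table 2 to the region between the upper and lower lanes.

In positions 2–6 the lanes follow one of the patterns
$$P=BAABA,\qquad P'=ABAAB,$$
where $A$ means lane 1 and $B$ means lane 2. A block of type I has $P$ above and $P'$ below, and a block of type II has the reverse. The rungs at positions 2 and 6 represent the left and right corners.

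**Switches.** Each conflict $(j,j')$ defines an interval $I$ of positions on its side, from position 6 of block $j$ to position 2 of block $j'$. Its capacity is
$$\kappa(I)=12(j'-j)-2. \tag{3.1}$$
On each side we add the interval $[1,M]$ with capacity $12n$. Since conflicts do not cross, any two intervals on one side are nested or disjoint.

Each upper interval $I$ receives a *switch* with $\kappa(I)$ output edges. Its inputs, in left-to-right order, are the outputs of its maximal proper subintervals and the rungs of $I$ lying in no such subinterval. If there are $k$ inputs, the switch is a rectangular grid with $\kappa(I)$ rows and $k+\kappa(I)$ columns. The inputs enter at the tops of the first $k$ columns. The outputs leave from the bottoms of the remaining columns.

The outputs for $[1,M]$ enter the top row of a *central grid* of size $12n\times12n$. The lower switches are built in the same way, upside down, and are joined to its bottom row.

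Finally, we delete the rungs of closed corners, and regard them as unused edges in the analysis. The network has size polynomial in $n$. It becomes planar when the eight lanes are removed.

### 3.2. Words and Levels

Fix a feasible clustering and its paths. Let $\Gamma$ be the free group on $g_1,\dots,g_4$. Give each rung and each vertical edge the label $g_c$ if cluster $c$ uses it upward, $g_c^{-1}$ if cluster $c$ uses it downward, and $1$ if it is unused.

Let $\alpha_i$ be the product of the labels of upper rungs $1,\dots,i$. Define $\beta_i$ likewise for the lower rungs, with $\alpha_0=\beta_0=1$. The *length* of a group element is the length of its reduced word.

**Proposition 1.** *The product of the rung labels in an interval $I$ has length at most $\kappa(I)$. Moreover $\alpha_M=\beta_M$, and this element is the product of the $12n$ labels immediately above any row of the central grid.*

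**Proof.** Label horizontal grid edges similarly, with leftward as the positive direction. At a grid node, let $\nu,\omega,\sigma,\varepsilon$ be the labels above, to the left, below and to the right, taking $1$ for a missing edge. The node belongs to at most one cluster, so these labels are powers of one generator. Flow conservation gives $\omega\nu=\sigma\varepsilon$.

Applying this identity along a row shows that the product of the labels above the row equals the product below it. Hence the inputs and outputs of a switch have the same product. The assertions follow by induction on the nesting of intervals. ∎

The *level* $\ell(x)\in\mathbb Z^4$ of $x\in\Gamma$ is $a(0)$ plus the vector of exponent sums of $x$. All 18 edges at each hub are used by its own cluster. By flow conservation, the net rightward flow of cluster $c$ in gap $i$ is therefore $\ell_c(\alpha_i)$ over the four upper lanes, and $18-\ell_c(\beta_i)$ over the four lower lanes. In particular, $\ell(\alpha_M)=a(M)$.

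A cluster could in principle use the lanes of another cluster. The next result excludes this for a range of levels.

**Proposition 2.**

*(i) If $\ell(\alpha_i)\ge(1,7,12,15)$, then nodes $i$ and $i+1$ of upper lane $c$ belong to $V_c$ for every $c$, and $\ell(\alpha_i)\le a(i)$.*

*(ii) If $\ell(\beta_i)\le(6,11,14,17)$, then nodes $i$ and $i+1$ of lower lane $c$ belong to $V_c$ for every $c$, and $\ell(\beta_i)\ge b(i)$.*

**Proof.** A lane carries at most one cluster in a given gap. In both cases all four clusters have positive net flow on the side in question, so each uses exactly one lane there.

In (i), the lanes have at most $6,11,14,17$ edges. Cluster 4 must therefore use lane 4, then cluster 3 must use lane 3, and so on. In (ii), the flows are at least $12,7,4,1$ and the lanes have at most $14,9,5,2$ edges. The same argument applies, starting with cluster 1. The final inequalities are the lane capacities. ∎

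The Cayley graph of $\Gamma$, which joins $x$ to each $xg_c^{\pm1}$, is a tree. The sequences $\alpha$ and $\beta$ are walks in this tree, with pauses, and they have the same ends. We will repeatedly use the following consequence of Proposition 2.

(∗) If either end of a step satisfies the hypothesis for its side, and its rung is on lane $c$, then its label is $1$ or $g_c^{\pm1}$.

### 3.3. Structure of Feasible Clusterings

Positions 1, 7, 10 and 12 of each block are called *checkpoints*. The main step is to show that a crossing made at a checkpoint can never be undone, and that this forces the lanes to be full.

**Proposition 3.** *At every checkpoint $i$, we have $\ell(\alpha_i)=a(i)$.*

**Proof.** We use induction over the checkpoints. Let the rung at $i$ be on lane $d$, and let $e_d$ be the $d$th unit vector.

Take the vector $a$ at the preceding checkpoint, and subtract $e_c$ for each intervening upper rung on lane $c$. The result is the vector $m$ in Table 3. In each row,
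$$m-e_d\ge(1,7,12,15),\qquad m_d=a_d(i)+1. \tag{3.2}$$

**Table 3. Data for the Checkpoints**

| Checkpoint | $d$ | $m$ | Positions that can have a rung on lane $d$ | $a$ at each such position | $b$ at each such position |
|---|---|---|---|---|---|
| 1 | 2 | (4, 11, 14, 15) | 1–6, 8, 9 | $a_2\le10$ or $a_3=13$ | $b_4=17$ |
| 7 | 3 | (1, 8, 14, 17) | 7, 11 | $a_3=13$ or $a_4=16$ | $b_1=6$ and $b_2\ge9$ |
| 10 | 4 | (6, 7, 13, 17) | 10, 14 | $a_4=16$ or $a_1=4$ | $b_2=11$ |
| 12 | 1 | (6, 11, 12, 16) | 2–6, 12, 13 | $a_2\le10$ or $a_1\le5$ | $b_3=14$ |

The last two columns are read from Table 2. They show that every position $i'$ with an upper or lower rung on lane $d$ satisfies
$$a(i')\not\ge m, \tag{3.3}$$
$$\max\{m-e_d,\ b(i')\}\ge a(i), \tag{3.4}$$
where the maximum is coordinatewise.

Put $x=\alpha_{i-1}$ and $y=\alpha_i$. Applying (∗) one step at a time from the preceding checkpoint gives $\ell(x)\ge m$. At the very first checkpoint this holds because $a(0)\ge m$. One more step gives $\ell(y)\ge m-e_d$, so Proposition 2(i) yields $\ell(y)\le a(i)$. By (3.2), coordinate $d$ has decreased. Hence $y=xg_d^{-1}$.

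Suppose that $\alpha$ steps from $y$ to $x$ at some position $i'$. Since $\ell(x)\ge m$, statement (∗) puts that rung on lane $d$. Proposition 2(i) then gives $m\le\ell(x)\le a(i')$, contrary to (3.3).

Thus $\alpha$ crosses the tree edge $xy$ from $x$ to $y$ and never in the other direction. This edge therefore separates $\alpha_0$ from $\alpha_M$. The walk $\beta$ has the same ends, so it also steps from $x$ to $y$ at some position $i'$.

We have $\ell(y)\le a(i)\le(6,11,14,17)$. By (∗) and Proposition 2(ii), the lower rung at $i'$ is on lane $d$ and $\ell(y)\ge b(i')$. Now (3.4) gives $\ell(y)\ge a(i)$, which completes the induction. ∎

From now on we write $A=g_1$ and $B=g_2^{-1}$.

**Proposition 4.** *There are words $w_j\in\{BAA,ABA,AAB\}$ such that, on both sides, the used rungs of block $j$ spell*
$$B\,w_j\;g_3^{-1}\,g_2\,g_2\,g_4^{-1}\,g_3\,g_1^{-1}\,g_1^{-1}\,g_4. \tag{3.5}$$
*The last eight letters occupy positions 7–14. The concatenation $W$ of these words is reduced and has length $12n$.*

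**Proof.** The levels of $\alpha$ are known at all checkpoints and at $M$. As in the preceding proof, (∗) applies to every step. This determines the upper labels outside positions 2–6. In those five positions, three steps on lane 1 have exponent sum $2$, and two steps on lane 2 have exponent sum $-1$. They therefore consist of two letters $A$, one letter $B$ and two pauses. This gives (3.5) on the upper side. No adjacent letters of $W$ cancel.

The walk $\beta$ must cross every edge of the tree path from $1$ to $W$. Mark the first crossing of each edge. The marked steps spell $W$ in order. Every node of this path has level at most $(6,11,14,17)$, so (∗) applies to each step of $\beta$ with an end on the path.

The word $W$ has $4n$ letters of index 3 or 4, and exactly $4n$ lower rungs are on lanes 3 and 4. These letters therefore occur at the same positions as above. This forces the letters at positions 8, 9, 12 and 13, and places $Bw_j$ in positions 1–6.

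Two positions of each block remain unmarked, one on lane 1 and one on lane 2. Before the first marked step, and between consecutive marked steps, $\beta$ makes a closed walk of at most two steps from a node of the path. A nontrivial such walk would traverse one edge twice. By (∗), both of its rungs would be on the same lane. Hence all unmarked steps are pauses. ∎

**Proposition 5.** *The network has a feasible clustering if and only if the plan has a valid choice.*

**Proof.** The three windows of length three in $P$ are $BAA,AAB,ABA$, from left to right. Those of $P'$ are $ABA,BAA,AAB$. Thus a word claims a corner in Table 1 exactly when its window contains that corner. In both patterns, the first window is not a subsequence of the last four letters, and the last window is not a subsequence of the first four. So *every* occurrence of a word as a subsequence uses the corners that it claims.

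Given a feasible clustering, take the words $w_j$ of Proposition 4. On each side $w_j$ follows the initial $B$, so it lies in positions 2–6 and uses its claimed corners. In particular it claims no closed corner. If it claims a left corner, then the initial $B$ on that side is at position 1.

Suppose both corners of a conflict $(j,j')$ are claimed. The number of used rungs in its interval is then
$$1+8+12(j'-j-1)+2=12(j'-j)-1.$$
They spell a segment of the reduced word $W$, so their product has this length. This contradicts (3.1) and Proposition 1. The choice is therefore valid.

Conversely, suppose a valid choice is given. On each side select the rungs at positions 1 and 7–14 of every block, together with the window spelling $w_j$. Label them by (3.5). No deleted rung is selected, and each interval $I$ contains at most $\kappa(I)$ selected rungs.

A switch with $k$ inputs can route any $r\le\kappa(I)$ of them disjointly and in order. Send the $h$th one down to row $r+1-h$, right to column $k+h$, and down to the output. Do this in all upper switches, and symmetrically in the lower ones. Together with the columns of the central grid, we obtain node-disjoint paths joining the $h$th selected upper rung to the $h$th selected lower rung.

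Both ends of such a path have the same label $g_c^{\pm1}$. Give the path to cluster $c$ and direct it according to that label. Also give cluster $c$ its two lanes. In gap $i$, send $\ell_c(\alpha_i)$ units along the upper lane and $18-\ell_c(\beta_i)$ along the lower lane. Both $\ell(\alpha_i)$ and $\ell(\beta_i)$ lie between $b(i)$ and $a(i)$, so the capacities are respected. Each cluster now contains an integral flow of value 18 between its hubs. ∎

## 4. The Reduction

We use Theorem 10 of Pilz (2019) in the following form. Satisfiability is NP-complete for formulas with at most three literals per clause that are given with a linear order of this kind:

- All variables precede all clauses.
- When occurrences are drawn as arcs from variables to clauses, no two positive occurrences cross and no two negative occurrences cross.

Pilz states the result for a cycle through the variables and clauses, with positive occurrences inside and negative ones outside. Cutting the cycle gives the linear order.

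**Variables.** Replace each variable by a block of type I with its upper left corner closed. Two words remain available. The word $ABA$ means false and claims the upper right corner. The word $AAB$ means true and claims the lower right corner.

**Clauses.** Replace each clause by consecutive blocks, one for each literal, in decreasing order of the positions of their variables. Join each such block to its variable by a conflict, on the upper side for a positive literal and on the lower side for a negative one. The variable claims its end of this conflict exactly when the literal is false.

In a clause block, call the end of this conflict the *literal corner*, and call the other left corner the *entry*. Call the corner claimed by $AAB$ the *exit*. By Table 1, each word claims exactly one of these three corners, and each of them is claimed by one word.

For every block of the clause but the last, choose the type so that its exit is on the same side as the next entry. Join these two corners by a conflict. Give the last block type I. Close the first entry and the last exit.

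Conflicts between consecutive blocks cross nothing. Occurrence conflicts on one side are nested if they belong to the same clause, and otherwise do not cross by the assumption on the formula. We have therefore defined a plan.

**Proposition 6.** *This plan has a valid choice if and only if the formula is satisfiable.*

**Proof.** Consider a valid choice, and suppose that no block of some clause claims its literal corner. The first block must claim its exit. The next block then cannot claim its entry, so it also claims its exit. Continuing, the last block claims its exit, which is closed. Hence some literal corner of each clause is claimed, and the corresponding literal is true.

Conversely, given a satisfying assignment, select a true literal in each clause. Let its block claim the literal corner. Let the earlier blocks of the clause claim their exits and the later ones their entries. This choice is valid. ∎

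## 5. Complexity Results

### 5.1. General Networks

**Theorem 1.** *HFP$(q,\lambda)$ is NP-complete for every fixed $q\ge4$ and $\lambda\ge18$, even on simple graphs of maximum degree at most $\max\{35,\lambda\}$.*

**Proof.** Given the clusters, feasibility is checked by maximum flow computations, so the problem is in NP. Propositions 5 and 6 prove hardness for $q=4$ and $\lambda=18$. No node in that construction has degree above $17+17+1$.

For larger $\lambda$, add $\lambda-18$ edges between the two hubs of each pair. For larger $q$, add separate hub pairs joined by $\lambda$ edges. Neither operation changes the answer. Subdividing all edges makes the graph simple. ∎

The irrelevant vertex method also fails, without any complexity assumption.

**Theorem 2.** *For every $n$ there is a feasible instance of HFP$(4,18)$ containing a $12n\times12n$ grid with the following properties. The grid contains no hub, it is attached to the rest of the network only along its top and bottom rows, and deleting any one of its nodes makes the instance infeasible.*

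**Proof.** Take a plan with $n$ blocks, no conflicts and no closed corners. Its network is feasible by Proposition 5. By Propositions 1 and 4, in any solution the $12n$ labels above each row of the central grid have a product of length $12n$. All these edges are therefore used, and so are all nodes of the grid. ∎

### 5.2. Planar Networks

The lanes are the only nonplanar part of the construction. Some nonplanarity is necessary for Theorem 1 unless P = NP.

**Theorem 3.** *For all fixed $q$ and $\lambda$, HFP$(q,\lambda)$ is solvable in polynomial time on planar graphs.*

**Proof.** The Appendix reduces the problem to a theorem of Schrijver (2015).

## 6. Concluding Remarks

Edge and node connectivity appear in the clustering model as two ways of expressing survivability, but they differ in complexity. Under node connectivity, subdivide all edges and replace each hub by $\lambda$ copies. The result is a problem of $q\lambda$ node-disjoint paths, which is polynomially solvable for fixed $q$ and $\lambda$. Under edge connectivity, eight hubs and 72 paths are enough for NP-completeness.

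The number 18 comes from separating the lane widths in Proposition 2, and we do not claim that it is smallest possible. That argument has no direct counterpart for $\lambda=2$, the level used by Park et al. Theorem 3 settles this level for planar conduit networks and fixed $q$. On general networks, we leave open the cases $2\le\lambda\le17$ with $q\ge2$, and the cases $q=2,3$ with $\lambda\ge2$.

## Appendix: Proof of Theorem 3

Schrijver (2015) solves the following problem in polynomial time for fixed $k$. Given a planar digraph, $k$ terminal pairs, and for each arc a list of the paths permitted to use it, find $k$ node-disjoint directed paths respecting the lists. Undirected edges can be replaced by pairs of opposite arcs.

Cygan et al. (2013) noted that noncrossing edge-disjoint paths become node-disjoint when nodes are replaced by grids. We add spirals to this replacement so that two clusters cannot share a node.

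We may assume that each hub has degree at least $\lambda$. Replace each node of degree $d$ by a disc, with its edges ending at $d$ *outer ports* on the boundary. In the middle of the disc, draw a web of $d+2$ concentric cycles and $d+2$ spokes. Take the outer ends of $d$ spokes as *inner ports*.

For each cluster $c$, join the outer ports to the corresponding inner ports by $d$ disjoint parallel spirals, each making $c$ full turns. Reserve these spirals for the paths of cluster $c$, and turn all crossings into nodes. Any two spirals of different clusters in a disc meet, since their turning angles differ by at least one full turn.

In the disc of each hub, choose $\lambda$ terminals on the innermost cycle. The new graph is planar and has polynomial size. Apply Schrijver's algorithm for each of the $(\lambda!)^q$ ways of pairing the terminals of each $s_c$ with those of $t_c$.

Suppose that one of these calls succeeds. A path visiting a disc traverses a whole spiral of its own cluster, so different clusters visit different discs. Contracting the discs gives a feasible clustering.

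Conversely, suppose that a feasible clustering exists, and choose an acyclic integral flow of value $\lambda$ in each cluster. At each transit node, repeatedly pair an entering edge with a leaving edge next to it in the cyclic order of the unpaired used edges. This pairing is noncrossing, and it splits each flow into $\lambda$ paths.

Extend the paths along their spirals. At a transit node, order the inner ports linearly, so that the pairs form nested or disjoint intervals. Route each pair along its two spokes and along a cycle deeper than those used by the pairs inside it.

At a hub, deleting fewer than $\lambda$ nodes of the web leaves intact a cycle, a spoke of a used port, and a spoke of a terminal. By Menger's theorem, the $\lambda$ used ports can be joined disjointly to the terminals. Hence one of the calls succeeds. ∎
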